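# Optimal Adversarial Robust Q-learning without the Consistency Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose observations are perturbed by an adversary need not have an optimal robust policy (ORP). Li et al. (2024) proved that, under a consistency assumption of policy (CAP), an ORP exists and the optimal adversarial $Q$ function is $Q^*$. We remove this assumption and characterize existence exactly, for compact state spaces, arbitrary Borel dynamics and randomized history-dependent policies. We construct a contraction whose fixed point is the optimal adversarial $Q$ function whenever some policy attains that function. This happens if and only if one decision rule is greedy for the fixed point under every transition distribution. A stationary policy then suffices, and with two actions a deterministic one does. Optimality at every initial state is equivalent to a strict weakening of CAP. We also determine all dynamics under which the optimal adversarial $Q$ function is attained for every reward, prove approximate versions with optimal constants, and give algorithms and hardness results for deciding existence.

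## 1. Introduction

Small changes to state observations can ruin a well-trained deep reinforcement learning agent (Huang et al., 2017). A defense needs a well-defined target, so it matters whether a best robust policy exists and which equation it solves.

Zhang et al. (2020) modeled such attacks by the state-adversarial Markov decision process (SA-MDP) and gave an example with no ORP. Li et al. (2024, Theorem 4.5 and Corollary 4.7) found a sufficient condition, CAP, which says that no admissible perturbation changes the set of optimal actions. Under CAP, the Bellman optimal policy is an ORP and $Q^*$ is the optimal adversarial $Q$ function. However, on a connected state space CAP forces all states to have the same optimal actions. Moreover, the operator used in that work is not a contraction.

In this paper we replace the sufficient condition by necessary and sufficient ones. Without CAP, the two conclusions of Li et al. come apart, and we characterize each. A policy that is optimal at every initial state exists exactly when the states compatible with each observation share an optimal action. The optimal adversarial $Q$ function is attained more widely. It can lie strictly below $Q^*$, and the policy attaining it need not be Bellman optimal.

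Our contributions are as follows.

**(1).** We give exact criteria for both forms of optimal robustness, with no consistency or smoothness assumption (Theorems 4.2 and 4.4). We also show that the unconditional fixed-point assertion of Li et al. is false, and we supply an operator for which it is true.

**(2).** We prove that the optimal adversarial $Q$ function is attained for every reward if and only if the dynamics have a separated block structure. This remains true when only stationary policies compete (Theorem 4.7).

**(3).** We prove sharp stability bounds (Theorem 5.1). For finite models we show that existence is decidable, and we give upper and lower bounds on its complexity (Theorems 6.1 and 6.2).

## 2. Related Work

**Existence of robust policies.** Zhang et al. (2020) proved non-existence among stationary policies, echoing a phenomenon known for partially observable MDPs (Singh et al., 1994). Han et al. (2024) treated the multi-agent case. Kaplowitz et al. (2026) extended the counterexample to history-dependent policies. These last two works obtain existence in finite models by fixing the initial distribution. Li et al. (2025) restated CAP by restricting the adversary to perturbations that preserve the optimal actions. These works give counterexamples or sufficient conditions for uniform optimality, and we know of no earlier characterization.

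**Sources of our methods.** Our operator is an adversarial analogue of the fast informed bound of Hauskrecht (2000). Our restart argument adapts the one-step deviation argument of dynamic programming (Blackwell, 1965). The one-step problem is a cost-sensitive form of adversarial classification, where existence and thresholding results are known (Awasthi et al., 2021; Bungert et al., 2023; García Trillos et al., 2023). We prove the versions we need. Our block structure resembles that of Du et al. (2019). The reductions draw on Littman (1994) for memoryless policies and on the use of square-root sums by Etessami and Yannakakis (2008).

## 3. Preliminaries

**Markov decision process (MDP).** The state space $\mathcal S\subset\mathbb R^d$ is compact, possibly finite, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The reward $r$ is bounded and Borel, $\mathbb P$ is a Borel transition kernel, and $\gamma\in(0,1)$. We call each distribution $\mathbb P(\cdot|s,a)$ a *row*. Let $\mathcal T_B$ be the Bellman optimality operator and $Q^*$ its fixed point. Put $V^*=\max_aQ^*(\cdot,a)$ and $\mathcal A^*(s)=\arg\max_aQ^*(s,a)$. Let $\mathcal B$ be the Banach space of bounded universally measurable functions on $\mathcal S\times\mathcal A$, with the supremum norm.

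**State-adversarial MDP (SA-MDP).** Fix a norm and $\epsilon>0$. In state $s$, the adversary shows an observation in $B(s)=\{o\in\mathcal S:\|o-s\|\le\epsilon\}$. A *rule* is a Borel map $\sigma:\mathcal S\to\Delta(\mathcal A)$, which we identify with the stationary policy that always uses it. A policy $\pi\in\Pi$ is a sequence of Borel maps from histories $(o_0,a_0,\dots,o_t)$ to $\Delta(\mathcal A)$. Its first rule is $\pi_0$, and its continuation after $(o,a)$ is $\pi[o,a]$.

Let $V^\pi(s)$ be the infimum of the expected discounted return over universally measurable adversaries that know $\pi$, the current state and the whole past. The value of taking action $a$ and then starting $\pi$ is

$$Q^\pi(s,a)=r(s,a)+\gamma\int V^\pi\,d\mathbb P(\cdot|s,a).$$

For stationary policies, these are the functions $V^{\pi\circ\nu^*(\pi)}$ and $Q^{\pi\circ\nu^*(\pi)}$ of Li et al.

Against a fixed $\pi$, the adversary faces a bounded discounted Borel control problem whose state includes the agent's history. Such a problem has a universally measurable value that satisfies the Bellman equation, and it has strategies that are $\eta$-optimal at all states for any $\eta>0$ (Bertsekas and Shreve, 1978, Chapter 9). In particular,

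$$V^\pi(s)=\inf_{o\in B(s)}\sum_a\pi_0(a|o)\,Q^{\pi[o,a]}(s,a).\tag{1}$$

**Optimal robust policies.** A policy is an *ORP* if it maximizes $V^\pi(s)$ over $\Pi$ for all $s$ simultaneously. It is a *$Q$-ORP* if it maximizes $Q^\pi(s,a)$ over $\Pi$ for all $(s,a)$ simultaneously. Every ORP is a $Q$-ORP. The *regret* of a policy is

$$\rho(\pi)=\sup_{\pi'\in\Pi}\sup_{s,a}\big[Q^{\pi'}(s,a)-Q^\pi(s,a)\big],$$

so the $Q$-ORPs are the policies of zero regret.

## 4. Optimal Adversarial Robustness

In this section we characterize $Q$-ORPs, then ORPs, and finally the dynamics that admit a $Q$-ORP for every reward. The proofs are in Appendix A.

### 4.1. The Optimal Adversarial $Q$ Function

**Definition 4.1 (Informed Robust Operator).** For $Q\in\mathcal B$, a rule $\sigma$ and a distribution $p$ on $\mathcal S$, let

$$M_\sigma Q(s)=\inf_{o\in B(s)}\sum_a\sigma(a|o)Q(s,a),\qquad \Phi(p,Q)=\sup_\sigma\int M_\sigma Q\,dp.$$

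Define

$$\mathcal T^\sigma Q(s,a)=r(s,a)+\gamma\int M_\sigma Q\,d\mathbb P(\cdot|s,a),\qquad \mathcal TQ(s,a)=r(s,a)+\gamma\,\Phi\big(\mathbb P(\cdot|s,a),Q\big).$$

The operator $\mathcal T$ lets the agent choose its next rule knowing the previous true state. Evaluating it is a concave maximization over a single rule. Our main theorem shows that a $Q$-ORP exists exactly when this extra information is worthless.

**Theorem 4.2 (Existence of $Q$-ORP).** In every SA-MDP the following hold.

**(1).** $\mathcal T$ is a $\gamma$-contraction on $\mathcal B$. Its fixed point $Q^\dagger$ satisfies $Q^\pi\le Q^\dagger\le Q^*$ for all $\pi\in\Pi$.

**(2).** A $Q$-ORP exists if and only if some rule $\sigma$ is *uniformly greedy*, meaning that it attains $\Phi(p,Q^\dagger)$ for every row $p$. Every such rule is a stationary $Q$-ORP. Conversely, every $Q$-ORP $\pi$ has $Q^\pi=Q^\dagger$, and its first rule is uniformly greedy.

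**(3).** If $|\mathcal A|=2$ and a $Q$-ORP exists, then a deterministic stationary one exists. This fails for $|\mathcal A|=3$.

**(4).** Suppose the rows have densities with respect to one $\sigma$-finite measure. Choose rows $p_1,p_2,\dots$ that are dense among all rows in total variation, and put $\bar p=\sum_i2^{-i}p_i$. Then a $Q$-ORP exists if and only if

$$\Phi(\bar p,Q^\dagger)=\sum_i2^{-i}\,\Phi(p_i,Q^\dagger).$$

In that case every rule attaining the left side is a $Q$-ORP.

### 4.2. Weak Consistency of Policy

CAP requires $\mathcal A^*(s)=\mathcal A^*(o)$ whenever $o\in B(s)$. The exact condition asks only for a common element.

**Definition 4.3 (Weak Consistency).** An SA-MDP is *weakly consistent* if $\bigcap_{s\in B(o)}\mathcal A^*(s)\ne\emptyset$ for every $o\in\mathcal S$.

**Theorem 4.4 (Existence of ORP).** An ORP exists if and only if the SA-MDP is weakly consistent. In that case every ORP has $V^\pi=V^*$ and $Q^\pi=Q^\dagger=Q^*$, and some ORP is deterministic and stationary.

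Weak consistency is strictly weaker than CAP. Take $\mathcal S=[-1,1]$, $\epsilon<1$, transitions that do not depend on the action, $r(s,1)=(s-\epsilon)^+$ and $r(s,2)=(-s-\epsilon)^+$. CAP fails. Yet action 1 is optimal throughout $B(o)$ when $o\ge0$, and action 2 is when $o<0$.

The proof of the equivalence works for any reflexive symmetric Borel perturbation relation. It therefore also covers the restricted adversaries of Li et al. (2025). Its necessity direction has a strong consequence.

**Corollary 4.5 (Connected State Spaces).** Suppose $\mathcal S$ is connected and the optimal action is unique on a dense set of states. Then an ORP exists if and only if one action is optimal at every state.

Thus the states violating CAP cannot be discarded in an exact existence theorem, however small their measure.

### 4.3. Dynamics that Always Admit a Robust Optimum

**Definition 4.6 (Separated Block Kernel).** We call $\mathbb P$ a *separated block kernel* if there are Borel sets $Z_1,\dots,Z_m$ and distributions $\mu_j$ with $\mu_j(Z_j)=1$ such that:

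- every row is a mixture of $\mu_1,\dots,\mu_m$;
- $B(x)\cap B(y)=\emptyset$ whenever $x\in Z_i$, $y\in Z_j$ and $i\ne j$.

The mixture weights may depend arbitrarily on $(s,a)$. States within one block may be confused by the adversary while having different optimal actions.

**Theorem 4.7 (Existence for All Rewards).** Fix $\mathcal S,\mathcal A,\mathbb P,\gamma$ and $\epsilon$. The following are equivalent.

**(a).** $\mathbb P$ is a separated block kernel.

**(b).** For every bounded Borel reward, a $Q$-ORP exists.

**(c).** For every bounded Borel reward, some stationary policy maximizes $Q^\sigma(s,a)$ among stationary policies for all $(s,a)$.

In contrast, suppose $B(s)\ne\{s\}$ for some $s$. Then for every kernel there is a reward for which no stationary policy maximizes $V^\sigma(s)$ among stationary policies for all $s$.

Li et al. (2024) work with the operator $\mathcal T_{car}Q=\mathcal T^{\sigma_Q}Q$, where $\sigma_Q(o)\in\arg\max_aQ(o,a)$. Part (1) of their Theorem 4.5, as formulated in their Appendix A, asserts without CAP that the optimal adversarial $Q$ function is a fixed point of $\mathcal T_{car}$ whenever it exists. This fails even in a smooth environment.

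**Example 4.8 (The Bellman Optimal Policy Can Lose).** Let $\mathcal S=[-1,1]$, $\epsilon\le1/2$, and let every row be uniform. Put $r(s,1)=0$. Put $r(s,2)=s$ for $s\le0$ and $r(s,2)=3s$ for $s>0$. There is one block, so a $Q$-ORP exists and the optimal adversarial $Q$ function is $Q^\dagger$. Both $Q^\dagger$ and $Q^*$ differ from $r$ by constants.

Let $\sigma_\theta$ play action 2 exactly when $o>\theta$, where $|\theta|\le\epsilon$. Up to endpoints, the adversary can force the worse action precisely on $(\theta-\epsilon,\theta+\epsilon)$. The expected one-step loss is

$$\tfrac14\big[3(\epsilon+\theta)^2+(\epsilon-\theta)^2\big].$$

This equals $\epsilon^2$ at the Bellman optimal threshold $\theta=0$, under either tie-breaking, and $3\epsilon^2/4$ at $\theta=-\epsilon/2$. Hence $\mathcal T_{car}Q^\dagger\le Q^\dagger-\gamma\epsilon^2/4$, and the Bellman optimal policy is not a $Q$-ORP.

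## 5. Policy Robustness under Robust Bellman Infinity-error

Theorem 4.2 has an approximate form that holds whether or not a $Q$-ORP exists. Define the *robust Bellman infinity-error*

$$\mathcal E(Q,\sigma)=\max\big\{\|\mathcal TQ-Q\|_\infty,\ \|\mathcal T^\sigma Q-Q\|_\infty\big\}.$$

**Theorem 5.1 (Stability of Optimal Robustness).** In every SA-MDP, for all $\pi\in\Pi$, $Q\in\mathcal B$ and rules $\sigma$:

**(1).** $\|Q^\dagger-Q^\pi\|_\infty\le\dfrac{\rho(\pi)}{1-\gamma}$ and $\rho(\pi_0)\le\dfrac{\rho(\pi)}{1-\gamma}$.

**(2).** $\mathcal E(Q^\pi,\pi_0)\le\rho(\pi)$ and $\rho(\sigma)\le\dfrac{2\,\mathcal E(Q,\sigma)}{1-\gamma}$.

For every $\gamma$, both constants in (1) are optimal. The second remains optimal if $\pi_0$ is replaced by the best stationary policy.

Write $\rho^*=\inf_{\pi\in\Pi}\rho(\pi)$. Part (2) gives

$$\inf\mathcal E\ \le\ \rho^*\ \le\ \frac{2\inf\mathcal E}{1-\gamma}.$$

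A one-step loss therefore measures, up to a horizon factor, how close any history-dependent policy can come to uniform optimality. The proof is in Appendix B.

## 6. Computing Optimal Robust Policies

Now let $\mathcal S$ be finite, with the sets $B(s)$ listed and with rational $r,\mathbb P,\gamma$ written in binary. Then $\Phi(p,Q)$ is the value of the linear program

$$\max_{\sigma,z}\ \sum_sp(s)z_s\quad\text{subject to}\quad z_s\le\sum_a\sigma(a|o)Q(s,a)\ \text{ for all }s\text{ and }o\in B(s).\tag{2}$$

**Theorem 6.1 (Algorithms).**

**(1).** Existence of an ORP is decidable in polynomial time.

**(2).** A rule with $\rho(\sigma)\le\rho^*/(1-\gamma)^2+\eta$ is computable in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\eta)$. Its regret is at most $\eta$ whenever a $Q$-ORP exists.

**(3).** Existence of a $Q$-ORP is decidable in polynomial space. With two actions it is in $\mathrm{NP}\cap\mathrm{coNP}$, and it is decidable in time polynomial in the input size and $1/(1-\gamma)$.

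**Theorem 6.2 (Hardness).** The following hold already for $\mathcal S\subset\mathbb R$.

**(1).** The value-threshold problem for discounted turn-based stochastic games with binary choices reduces to existence of a $Q$-ORP with two actions.

**(2).** Deciding whether $\sum_i\sqrt{n_i}\ge c$, for positive integers $n_i$ and $c$, reduces to existence of a $Q$-ORP with three actions and $\gamma=1/2$.

**(3).** If only stationary policies compete, existence of an ORP and existence of a $Q$-ORP are each NP-hard and coNP-hard, even with two actions.

Unless $\mathrm P=\mathrm{NP}$, Theorem 4.4 thus has no efficiently checkable counterpart for stationary competitors. The proofs are in Appendix C.

## 7. Conclusion

We have determined exactly when an SA-MDP has an optimal robust policy, in both the state-value and the action-value sense. The first requires weak consistency and forces Bellman optimality. The second is governed by a contraction, and it holds for all rewards exactly under separated block dynamics. Our results are theoretical and assume finitely many actions. Continuous actions and training with the error $\mathcal E$ are left for future work.

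## A. Theorems and Proofs of Optimal Adversarial Robustness

We write $\sigma(o)\cdot Q(s)=\sum_a\sigma(a|o)Q(s,a)$. For Borel $u:\mathcal S\to[0,1]$, put $u_-(s)=\inf_{B(s)}u$ and $u_+(s)=\sup_{B(s)}u$.

Partial infima of Borel functions are universally measurable, and universal measurability is preserved by composition and by integration against a Borel kernel (Bertsekas and Shreve, 1978, Chapter 7). Hence $u_\pm$ and $M_\sigma Q$ are universally measurable, and $\mathcal T^\sigma$ maps $\mathcal B$ to itself.

### A.1. The One-step Problem

**Lemma A.1.** Let $Q\in\mathcal B$ and let $p$ be a distribution on $\mathcal S$.

**(1).** The supremum defining $\Phi(p,Q)$ may be restricted to a countable set of rules that depends on neither $p$ nor $Q$.

**(2).** Some rule attains $\Phi(p,Q)$.

**(3).** If $\mathcal A=\{1,2\}$ and $\sigma$ attains $\Phi(p,Q)$, so does the deterministic rule that plays 2 exactly when $\sigma(2|o)>1/2$.

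*Proof.* (1) Fix $\sigma$ and $\eta>0$, and put $m=M_\sigma Q$. By Lusin's theorem there is a compact $K$ with $p(K)\ge1-\eta$ on which $m$ and $Q$ are continuous. For each $o$, the set

$$K_o=\{s\in K:\sigma(o)\cdot Q(s)\le m(s)-\eta\}$$

is compact and disjoint from $B(o)$. It is therefore disjoint from $B(o')$ for all $o'$ in some open neighborhood $U_o$ of $o$.

Take a finite subcover $(U_{o_i})$ and a continuous partition of unity $(\varphi_i)$ subordinate to it. The continuous rule $\sigma'=\sum_i\varphi_i\,\sigma(o_i)$ satisfies $M_{\sigma'}Q\ge m-\eta$ on $K$. Thus

$$\int M_{\sigma'}Q\,dp\ge\int m\,dp-\eta(1+2\|Q\|_\infty).$$

So continuous rules suffice. They form a separable space in the uniform norm, and the objective is continuous in that norm. Any countable dense set of them works.

(2) Take a maximizing sequence $\sigma_n$. Along a subsequence, $M_{\sigma_n}Q$ converges weakly in $L^2(p)$ to some $m$ with $\int m\,dp=\Phi(p,Q)$. By Mazur's lemma, there are finite convex combinations $\tilde m_n$ of these functions that converge to $m$ almost everywhere. The same combinations $\tilde\sigma_n$ of the rules satisfy

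$$\tilde\sigma_n(o)\cdot Q(s)\ge\tilde m_n(s)\quad\text{for all }o\in B(s).$$

The cluster set of $(\tilde\sigma_n(o))_n$ is nonempty and compact. It meets a closed set $F$ exactly when $\liminf_n\operatorname{dist}(\tilde\sigma_n(o),F)=0$, which is a Borel condition on $o$. By the Kuratowski–Ryll-Nardzewski theorem, such a compact-valued map has a Borel selection $\sigma$. Then $M_\sigma Q\ge\liminf_n\tilde m_n=m$ almost everywhere.

(3) Put $u=\sigma(2|\cdot)$ and let $\sigma_t$ play 2 exactly when $u>t$. The value $M_{\sigma_t}Q(s)$ equals $Q(s,2)$ for $t<u_-(s)$, equals $Q(s,1)$ for $t>u_+(s)$, and equals the smaller of the two for $t$ strictly in between. Its integral over $t\in[0,1]$ is therefore $M_\sigma Q(s)$.

The states with $t\in\{u_-(s),u_+(s)\}$ are $p$-null for all but countably many $t$. Fubini's theorem now shows that $\sigma_t$ attains $\Phi(p,Q)$ for almost every $t$. Choose such values $t_n\downarrow1/2$. Then $\sigma_{t_n}\to\sigma_{1/2}$ pointwise, so $M_{\sigma_{1/2}}Q\ge\limsup_nM_{\sigma_{t_n}}Q$. The reverse Fatou lemma finishes the proof. ∎

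### A.2. Restarting a Policy

By Lemma A.1(1), $\mathcal T$ maps $\mathcal B$ to itself. Each $U\in\{\mathcal T,\mathcal T^\sigma,\mathcal T_B\}$ is monotone and satisfies $U(Q+c)=UQ+\gamma c$ for constants $c$. It is therefore a $\gamma$-contraction. Iteration shows that its fixed point $Q_U$ obeys

$$UQ\le Q+c\ \Rightarrow\ Q_U\le Q+\frac c{1-\gamma},\qquad UQ\ge Q-c\ \Rightarrow\ Q_U\ge Q-\frac c{1-\gamma}.\tag{3}$$

By (1), a stationary policy has $V^\sigma=M_\sigma Q^\sigma$, so $Q^\sigma$ is the fixed point of $\mathcal T^\sigma$.

**Lemma A.2.** Every $\pi\in\Pi$ satisfies

$$Q^\pi\le\mathcal T^{\pi_0}Q^\dagger\le Q^\dagger,\tag{4}$$

$$Q^\pi-\gamma\rho(\pi)\le\mathcal T^{\pi_0}Q^\pi\le\mathcal TQ^\pi\le Q^\pi+\rho(\pi).\tag{5}$$

*Proof.* Equation (1) gives the following fact: if $Q\in\mathcal B$ and $Q^{\pi'}\le Q$ for all $\pi'$, then $Q^\pi\le\mathcal T^{\pi_0}Q$ for all $\pi$.

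Apply it to $Q^\dagger+c$, where $c=\sup_{\pi',s,a}(Q^{\pi'}-Q^\dagger)(s,a)$ is finite. This yields $c\le\gamma c$, so $c\le0$. Applying it to $Q^\dagger$ now gives (4). Applying it to $Q^\pi+\rho(\pi)$ gives the first inequality of (5). The second holds by definition.

For the third, fix a rule $\sigma$. Let $\pi'$ use $\sigma$ for one step, forget that step, and then start $\pi$. By (1), $Q^{\pi'}=\mathcal T^\sigma Q^\pi$. Hence $\mathcal T^\sigma Q^\pi\le Q^\pi+\rho(\pi)$. Take the supremum over $\sigma$ separately at each $(s,a)$. ∎

*Proof of Theorem 4.2.* Part (1) follows from (4) and $\mathcal T\le\mathcal T_B$.

For (2), note that $\sigma$ is uniformly greedy exactly when $\mathcal T^\sigma Q^\dagger=Q^\dagger$. Then $Q^\sigma=Q^\dagger$, and $\sigma$ is a $Q$-ORP by (4). Conversely, if $\rho(\pi)=0$, then (5) gives $\mathcal T^{\pi_0}Q^\pi=\mathcal TQ^\pi=Q^\pi$. Thus $Q^\pi=Q^\dagger$ and $\pi_0$ is uniformly greedy.

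For (3), the rounded rule in Lemma A.1(3) does not depend on $p$, so rounding preserves uniform greediness. Lemma C.1 gives the example with three actions.

For (4), the dense sequence exists because $L^1$ is separable. We always have $\Phi(\bar p,Q^\dagger)\le\sum_i2^{-i}\Phi(p_i,Q^\dagger)$, and a uniformly greedy rule gives equality. Conversely, suppose equality holds, and take a maximizer $\sigma$ for $\bar p$ by Lemma A.1(2). It must attain every $\Phi(p_i,Q^\dagger)$. Both $\Phi(p,Q^\dagger)$ and $\int M_\sigma Q^\dagger dp$ are Lipschitz in $p$ for total variation. Hence $\sigma$ is uniformly greedy. ∎

### A.3. Necessity and Sufficiency of Weak Consistency

*Proof of Theorem 4.4.* The adversary may report the true state, so all policies satisfy $V^\pi\le V^*$ and $Q^\pi\le Q^*$.

Let $\pi$ be an ORP. The policy that plays $a$ and then starts $\pi$ has value $Q^\pi(s,a)$ at $s$. Hence $V^\pi\ge\max_aQ^\pi(\cdot,a)$, which gives $Q^\pi\ge\mathcal T_BQ^\pi$. By (3), $Q^\pi\ge Q^*$. Thus $Q^\pi=Q^*$ and $V^\pi=V^*$, and $Q^\dagger=Q^*$ by Theorem 4.2(1). For $s\in B(o)$, equation (1) now gives

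$$V^*(s)\le\pi_0(o)\cdot Q^*(s).$$

So the support of $\pi_0(o)$ lies in $\mathcal A^*(s)$ for all $s\in B(o)$. This is weak consistency.

Conversely, assume weak consistency. Since $Q^*$ is Borel, the sets

$$N_a=\{o:\ a\notin\mathcal A^*(s)\text{ for some }s\in B(o)\}$$

are analytic, and their intersection is empty. Novikov's separation theorem states that countably many analytic sets with empty intersection have Borel supersets with empty intersection (Kechris, 1995, Theorem 28.5). Let $\sigma(o)$ be the first action whose superset omits $o$. This deterministic rule is Borel and satisfies $M_\sigma Q^*=V^*$. Hence $Q^\sigma=Q^*$ and $V^\sigma=V^*$, so $\sigma$ is an ORP. ∎

*Proof of Corollary 4.5.* Sufficiency is immediate. If an ORP exists, choose $a(o)$ optimal throughout $B(o)$. When $\|o-o'\|<\epsilon$, the set $B(o)\cap B(o')$ has nonempty interior in $\mathcal S$. It contains a state with a unique optimal action, so $a(o)=a(o')$. Thus $a(\cdot)$ is locally constant, and therefore constant. ∎

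### A.4. Separated Block Kernels

The following lemma produces a reward without a uniform optimum whenever two distributions weight confusable states in different proportions. The idea is to raise a reward just past the point at which a constant policy stops being optimal.

**Lemma A.3.** Let $\mathcal F$ be a family of distributions containing all rows. Let $p,q\in\mathcal F$ and $\lambda=p+q$. Suppose Borel functions $f,h:\mathcal S\to[0,1]$ and constants $C>0$ and $0\le\alpha<\beta\le1$ satisfy:

- (i) $fh=0$ and $\int f\,d\lambda>0$;
- (ii) $\lambda$-almost everywhere, $dp/d\lambda\ge\beta$ on $\{f>0\}$ and $dp/d\lambda\le\alpha$ on $\{h>0\}$;
- (iii) $\int fu_-\,d\xi\le C\int hu_+\,d\lambda$ for all $\xi\in\mathcal F$ and all Borel $u:\mathcal S\to[0,1]$.

Then for some bounded Borel reward, no stationary policy maximizes $\int V^\sigma d\xi$ among stationary policies for all $\xi\in\mathcal F$.

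*Proof.* Suppose such a policy exists for every reward. For $t\ge0$, define

$$r_t(s,a)=\big(tf(s)-h(s)\big)\mathbf 1\{a\ne1\}.$$

Let $W_t^\sigma(\xi)=\int V^\sigma d\xi$ for this reward, and let $w(t)=\sup_{\sigma,\xi}W_t^\sigma(\xi)$. Always playing action 1 earns zero. The function $w$ is continuous and nondecreasing, with $w(0)=0$. By (i), always playing another action earns a positive amount from $p$ or $q$ when $t$ is large. Hence $t_*=\max\{t:w(t)=0\}$ is finite.

Fix $t>t_*$, write $w=w(t)>0$, and let $\sigma$ be simultaneously optimal for $r_t$. Then $0\le W_t^\sigma(\xi)\le w$ on $\mathcal F$, and the supremum is $w$. Put $u=1-\sigma(1|\cdot)$ and

$$F(\xi)=\int fu_-\,d\xi,\qquad H(\xi)=\int hu_+\,d\xi,\qquad D=H(\lambda).$$

**Step 1: one-step bounds.** Since $\mathcal F$ contains the rows, $r_t\le Q^\sigma\le r_t+\gamma w$. Since $fh=0$, we have $M_\sigma r_t=tfu_--hu_+$. Therefore, on $\mathcal F$,

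$$tF-H\le W_t^\sigma\le tF-H+\gamma w,\qquad\text{and so}\qquad-\gamma w\le tF-H\le w.\tag{6}$$

Taking the supremum in the upper bound for $W_t^\sigma$ and using (iii) gives $0<(1-\gamma)w\le tCD$. In particular $D>0$. Moreover, for all $\xi\in\mathcal F$,

$$H(\xi)\le tF(\xi)+\gamma w\le\frac{tCD}{1-\gamma}.\tag{7}$$

Adding (7) for $p$ and $q$ gives $t\ge(1-\gamma)/(2C)$. This holds for all $t>t_*$, so $t_*>0$.

**Step 2: an upper bound on $w/D$.** We have

$$r_t=\frac t{t_*}\,r_{t_*}+\Big(\frac t{t_*}-1\Big)h\,\mathbf 1\{a\ne1\}.$$

Start from $\xi\in\mathcal F$. Under any adversary, the law of $s_n$ is $\xi$ or a mixture of rows. The expectation of $h(s_n)\mathbf 1\{a_n\ne1\}$ is thus at most $\sup_{\mathcal F}H$. Now use adversaries that are arbitrarily close to optimal against $\sigma$ for the reward $r_{t_*}$. Since $W_{t_*}^\sigma\le0$, inequality (7) gives

$$\frac wD\le\Big(\frac t{t_*}-1\Big)\frac{tC}{(1-\gamma)^2}.\tag{8}$$

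**Step 3: a lower bound on $w/D$.** By (6) and (ii),

$$\beta(D-2w)\le\beta\,tF(\lambda)\le tF(p)\le H(p)+w\le\alpha D+w.$$

Thus $w/D\ge(\beta-\alpha)/3$. This contradicts (8) when $t$ is close to $t_*$. ∎

*Proof of Theorem 4.7.* **(a) implies (b).** By inner regularity, we may shrink each $Z_j$ to a $\sigma$-compact set of full $\mu_j$-measure. The sets $O_j=\bigcup_{x\in Z_j}B(x)$ are then $\sigma$-compact and pairwise disjoint. By Lemma A.1(2), choose $\sigma_j$ attaining $\Phi(\mu_j,Q^\dagger)$. Let $\sigma$ agree with $\sigma_j$ on $O_j$ and be constant elsewhere. It is a maximizer for every $\mu_j$, hence for every mixture of them. Theorem 4.2(2) applies.

**(b) implies (c).** By Theorem 4.2(2), a $Q$-ORP can be chosen stationary.

**(c) implies (a).** Let $\mathcal F$ be the set of rows. Since $\gamma>0$, statement (c) means that the hypotheses of Lemma A.3 can never be met.

We first find the blocks. Fix rows $p,q$ and an observation $o$, and put $\lambda=p+q$. Suppose $dp/d\lambda$ is not almost everywhere constant on $B(o)$. Then for some $\alpha<\beta$, both

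$$X=B(o)\cap\{dp/d\lambda\ge\beta\}\quad\text{and}\quad Y=B(o)\cap\{dp/d\lambda\le\alpha\}$$

have positive $\lambda$-measure. On $B(o)$ we have $u_-\le u(o)\le u_+$. The lemma then applies with $f=\mathbf 1_X$, $h=\mathbf 1_Y$ and $C=1/\lambda(Y)$, a contradiction. So the restrictions of all rows to $B(o)$ are multiples of one measure.

Cover $\mathcal S$ by finitely many sets $B(o)$ and turn the cover into a Borel partition. Discard the cells that are null for every row. Merge cells $E,E'$ whenever the functions $p\mapsto p(E)$ and $p\mapsto p(E')$ on $\mathcal F$ are proportional. This yields disjoint sets $Z_1,\dots,Z_m$ and distributions $\mu_j$ on them such that every row satisfies

$$p=\sum_jp(Z_j)\,\mu_j.$$

No two of the functions $p\mapsto p(Z_j)$ are proportional.

It remains to separate the blocks. Fix $i\ne j$ and choose rows with $p(Z_i)q(Z_j)>p(Z_j)q(Z_i)$. With $\lambda=p+q$, the density $dp/d\lambda$ is a constant $\beta$ on $Z_i$ and a constant $\alpha<\beta$ on $Z_j$. Consider the closed set

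$$\Gamma=\{(x,y):B(x)\cap B(y)\ne\emptyset\}.$$

Suppose a coupling $\kappa$ of $\mu_i$ and $\mu_j$ has $\kappa(\Gamma)>0$. The marginals of $\kappa|_\Gamma$ are $f\mu_i$ and $h\mu_j$, with $0\le f\le\mathbf 1_{Z_i}$ and $0\le h\le\mathbf 1_{Z_j}$. Conditions (i) and (ii) hold. On $\Gamma$ we have $u_-(x)\le u_+(y)$, so every row $\xi$ satisfies

$$\int fu_-\,d\xi\le\int fu_-\,d\mu_i\le\int hu_+\,d\mu_j\le\frac1{q(Z_j)}\int hu_+\,d\lambda.$$

This is (iii), a contradiction. Hence $\Gamma$ is null for every coupling.

A Borel set that is null for every coupling of $\mu_i$ and $\mu_j$ lies in $(N\times\mathcal S)\cup(\mathcal S\times N')$ for some Borel sets with $\mu_i(N)=\mu_j(N')=0$ (Kellerer, 1984; see also Beiglböck et al., 2009). Remove $N$ from $Z_i$ and $N'$ from $Z_j$. Doing this for all pairs proves (a).

**The last assertion.** Choose distinct $x,y$ with $y\in B(x)$. Apply Lemma A.3 to the family of all distributions, with $p=\delta_x$, $q=\delta_y$, $f=\mathbf 1_{\{x\}}$, $h=\mathbf 1_{\{y\}}$, $\alpha=0$ and $\beta=C=1$. ∎

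## B. Theorems and Proofs of Policy Robustness

*Proof of Theorem 5.1.* Write $\rho=\rho(\pi)$. By (3), (4) and (5),

$$Q^\pi\le Q^\dagger\le Q^\pi+\frac\rho{1-\gamma},\qquad Q^{\pi_0}\ge Q^\pi-\frac{\gamma\rho}{1-\gamma}.$$

The last inequality gives $\rho(\pi_0)\le\rho+\gamma\rho/(1-\gamma)=\rho/(1-\gamma)$. This proves (1).

The first claim of (2) follows from (5). For the second, (3) shows that $Q^\dagger$ and $Q^\sigma$ are both within $\mathcal E(Q,\sigma)/(1-\gamma)$ of $Q$. By (4), $\rho(\sigma)\le\|Q^\dagger-Q^\sigma\|_\infty$.

For optimality, call a set of states a *cluster* if it has diameter at most $\epsilon$ and distance more than $\epsilon$ from all other states. Both examples below have states $(b,x)\in\{0,1\}^2$, actions $\{0,1\}$ and reward $\mathbf 1\{a=b\}$.

*First constant.* Put all four states in one cluster, and let $(b,x)$ move to $(x,x')$ with $x'$ a fresh fair bit. Each row determines the next correct action, so $Q^\dagger=r+\gamma/(1-\gamma)$. The uniformly random policy $\pi$ has $Q^\pi=r+\gamma/(2(1-\gamma))$.

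Against an adversary that always shows the same point, a policy started from a row earns at most 1 in its first step, and $1/2$ in expectation in each later step. For each row, a constant policy attains this. Hence $\rho(\pi)=\gamma/2$, and the first bound in (1) is an equality.

*Second constant.* Use two clusters indexed by $x$, and let $(b,x)$ move to $(b,x\oplus b)$. From each state, a constant policy earns $1/(1-\gamma)$. Let $\pi$ guess uniformly once and then always play $b$, which it deduces from the first two clusters observed. Then $\rho(\pi)=\gamma/2$.

Against a stationary $\sigma$, let the adversary show one fixed point per cluster. The uniform distribution is invariant, and under it $\sigma$ earns $1/2$ per step. So some state has $V^\sigma\le1/(2(1-\gamma))$. The point mass at that state is a row. Therefore $\rho(\sigma)\ge\gamma/(2(1-\gamma))=\rho(\pi)/(1-\gamma)$. ∎

## C. Theorems and Proofs of Computational Complexity

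### C.1. Algorithms

*Proof of Theorem 6.1.* (1) Compute $Q^*$ exactly by linear programming and test Definition 4.3.

(2) Iterate $\mathcal T$ using the programs (2), rounding each iterate to a sufficiently fine grid. By contraction, this gives $Q$ with $\|Q-Q^\dagger\|_\infty\le\delta:=\eta(1-\gamma)/4$ within the stated time. Then minimize $\max_{s,a}(Q-\mathcal T^\sigma Q)(s,a)$ over $\sigma$, which is again a linear program.

By (4) and Theorem 5.1, every $\pi$ satisfies $Q^\dagger-\mathcal T^{\pi_0}Q^\dagger\le\rho(\pi)/(1-\gamma)$. Replacing $Q^\dagger$ by $Q$ changes the objective by at most $2\delta$. The minimizer therefore satisfies

$$Q^\dagger-\mathcal T^\sigma Q^\dagger\le\frac{\rho^*}{1-\gamma}+4\delta.$$

Inequalities (3) and (4) give the claim.

(3) By Theorem 4.2, a $Q$-ORP exists exactly when some $Q,\sigma$ satisfy $\mathcal TQ\le Q\le\mathcal T^\sigma Q$. Introduce dual variables of (2) for the first inequality and primal variables for the second. This gives an existential sentence over the reals of polynomial size, and such sentences are decidable in polynomial space (Canny, 1988).

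With two actions, Lemma A.1 gives a deterministic maximizer for each row. Hence, for suitable actions $a'(s,a,s')$,

$$Q^\dagger(s,a)=r(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)\,Q^\dagger\big(s',a'(s,a,s')\big).$$

This linear system is nonsingular, so $Q^\dagger$ is rational with polynomial bit length. A proposed $Q^\dagger$ can be verified by solving the programs (2). Given $Q^\dagger$, existence of a uniformly greedy rule is a linear feasibility problem. Thus $Q^\dagger$ certifies either answer. It can also be recovered exactly by continued fractions from polynomially many correct bits, which the iteration in part (2) provides. ∎

### C.2. Games and Square Roots

Take $\epsilon=1$. A *gadget* consists of five consecutive integers $v-2,\dots,v+2$ and a distribution $\mu_v$ on $\{v-2,v,v+2\}$. Different gadgets, and the other components below, are placed far apart. Hence $\Phi(\cdot,Q)$ is linear on mixtures of the $\mu_v$, and these mixtures have a common maximizer. There is an isolated absorbing sink with reward zero. Unless stated otherwise, each action has reward zero and leads to the sink.

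**Lemma C.1.** For each integer $n\ge1$, one can construct in polynomial time a gadget with three actions, rational data and $\gamma=1/2$, for which $\Phi(\mu_v,Q^\dagger)-2\sqrt n$ is a known rational number. The SA-MDP formed by this gadget and the sink has a $Q$-ORP but no deterministic one.

*Proof.* Put

$$N=\frac{\lfloor8\sqrt n\rfloor+1}8,\quad b=6(N^2-n),\quad R=2N-\frac{1+b}6,\quad L=2N,\quad k=N+\sqrt n.$$

Then $1<k<L$ and $b/k=6(N-\sqrt n)\in(0,1)$. Let $\mu_v$ be uniform on its three points, and set

$$r(v-2,\cdot)=(-L,0,-L),\qquad r(v,\cdot)=(R,1,0),\qquad r(v+2,\cdot)=(0,-L,b).$$

Action 1 at $v$ has row $\mu_v$. Let $Q$ equal $r$, except that $Q(v,1)=k$.

For a rule $\sigma$, write $x=\sigma(v-1)$ and $y=\sigma(v+1)$. Bounding the minimum at $v$ by a weighted average gives

$$3\int M_\sigma Q\,d\mu_v\le\Big[-L(1-x_2)+\big(1-\tfrac bk\big)(kx_1+x_2)\Big]+\Big[\tfrac bk(ky_1+y_2)-Ly_2+by_3\Big].$$

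The first bracket is at most $1-b/k$, with equality only if $x_2=1$. The second is at most $b$, with equality only if $y_2=0$. Both averaging weights are positive, so equality throughout also forces $ky_1=1$. Equality is attained by playing action 2 on $\{v-2,v-1,v\}$ and the mixture $(1/k,0,1-1/k)$ on $\{v+1,v+2\}$.

Thus $\Phi(\mu_v,Q)=(1+b-b/k)/3$, and

$$\mathcal TQ(v,1)=R+\frac{1+b-b/k}6=2N-(N-\sqrt n)=k.$$

So $Q=Q^\dagger$ and $\Phi(\mu_v,Q^\dagger)=2(k-R)=2\sqrt n+2(N-R)$. The rule just described is uniformly greedy. By Theorem 4.2(2), every $Q$-ORP has $\pi_0(1|v+1)=1/k\in(0,1)$. ∎

*Proof of Theorem 6.2(1) and (2).* We first turn an inequality into an existence question. Take a system of gadgets whose rows are mixtures of the $\mu_v$ and the sink. Let $\zeta$ be a mixture of the $\mu_v$, and let $c$ be rational. Add a cluster $\{y,z\}$ and an isolated state $e$ as follows.

- State $e$ moves to $y$ under action 1 and to $z$ otherwise.
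- At $z$, action 1 pays 1.
- At $y$, action 1 has row $\zeta$, and every other action pays $\gamma c$.

This does not change $Q^\dagger$ on the gadgets. A maximizer for the row $\delta_z$ must play action 1 on the whole new cluster. Such a rule is also a maximizer for $\delta_y$ exactly when $\Phi(\zeta,Q^\dagger)\ge c$. The remaining rows have a common maximizer. So a $Q$-ORP exists exactly when $\Phi(\zeta,Q^\dagger)\ge c$.

For (2), use the gadget of Lemma C.1 for each of $n_1,\dots,n_m$, and let $\zeta$ be the uniform mixture. Then $\Phi(\zeta,Q^\dagger)$ is $\frac2m\sum_i\sqrt{n_i}$ plus a known rational number.

For (1), take a game with rewards $R(v,a)$ normalized to $[0,1]$, transitions $G$ and discount $\gamma'\in(0,1)$. Its action values $K(v,a)\in[0,1/(1-\gamma')]$ satisfy

$$K(v,a)=R(v,a)+\gamma'\sum_wG(w|v,a)\operatorname{val}(w),$$

where $\operatorname{val}(w)$ is the maximum or minimum of $K(w,\cdot)$ according to the owner of $w$.

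Put $\gamma=(1+\gamma')/2$, and define $\theta$ by $\gamma(1-2\theta)=\gamma'$. Give each vertex $v$ a gadget whose distribution has weights $(\theta,1-2\theta,\theta)$. At $(v,a)$, use reward $R(v,a)$ and row $\sum_wG(w|v,a)\mu_w$. If the minimizer owns $v$, also set

$$r(v-2,2)=r(v+2,1)=-\frac1{\theta(1-\gamma')}.$$

Let $Q$ equal $K$ at the centers and $r$ elsewhere. We claim $\Phi(\mu_v,Q)=(1-2\theta)\operatorname{val}(v)$. At a maximizer's vertex, a constant rule attains this obvious upper bound. At a minimizer's vertex, put $\tau=\sigma(2|v-1)+\sigma(1|v+1)$. Then

$$\int M_\sigma Q\,d\mu_v\le-\frac\tau{1-\gamma'}+(1-2\theta)\Big(\min_aK(v,a)+\frac\tau{1-\gamma'}\Big)\le(1-2\theta)\operatorname{val}(v).$$

Playing 1 on $\{v-2,v-1,v\}$ and 2 on the other two points gives equality. The claim shows that $Q=Q^\dagger$. Apply the test above with $\zeta=\mu_v$ for the initial vertex $v$. ∎

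### C.3. Stationary Competitors

*Proof of Theorem 6.2(3).* Take a CNF formula with variables $x_1,\dots,x_n$ and $m\ge1$ clauses. Add the literal $\neg x_0$ to every clause. On $\{0,1\}^{n+1}$, define

$$J(x)=2^{n+1}\cdot\#\{\text{clauses satisfied by }x\}+\sum_{i=0}^n2^{n-i}x_i.$$

This integer function has a unique maximizer $x^*$, and $x_0^*=1$ exactly when the original formula is satisfiable.

The states are $(i,j,b)$ with $0\le i\le n$, $1\le j\le m$ and $b\in\{0,1\}$. States with the same $i$ form a cluster. Action $a\in\{0,1\}$ assigns $x_i=a$. Let $b'=1$ if $b=1$ or this assignment satisfies clause $j$, and let $b'=0$ otherwise. The reward is

$$\gamma^{-i}\big[2^{n-i}a+m2^{n+1}(b'-b)\big].$$

For $i<n$ the next state is $(i+1,j,b')$. For $i=n$, a new round starts at $(0,j',0)$ with $j'$ uniform. Set $1-\gamma=1/\big((n+1)(m+1)2^{n+4}\big)$, so that $\gamma^{n+1}\ge1/2$.

A rule that is constant on each cluster draws a random assignment $X$ with independent coordinates in each round. Its value at $s=(i,j,b)$ is

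$$\mathbb E\,\ell_s(X)+\frac{\gamma^{n+1-i}}{1-\gamma^{n+1}}\,\mathbb E\,J(X),$$

where $\ell_s(X)\in[0,(m+1)2^{n+2}]$ is the discounted reward in the rest of the current round. The coefficient of $\mathbb EJ(X)$ is at least $(m+1)2^{n+3}$. Also,

$$J(x^*)-\mathbb EJ(X)\ge\Pr(X\ne x^*),\qquad|\mathbb E\ell_s(X)-\ell_s(x^*)|\le(m+1)2^{n+2}\Pr(X\ne x^*).$$

Hence the rule $x^*$ is strictly better at every state than any other rule that is constant on clusters. Against an arbitrary rule, the adversary can fix any one observation per cluster and always show it. So $x^*$ is strictly better at every state than every other stationary policy.

Finally, add to cluster 0 an absorbing state with reward $a$. The preceding argument still applies at all the old states. At the new state, $x^*$ is optimal exactly when $x_0^*=1$. A uniformly optimal stationary policy therefore exists exactly when the formula is satisfiable. With reward $1-a$ instead, it exists exactly when the formula is unsatisfiable. The same holds for action values, because the point mass at the new state is a row and all other rows are supported on the old states. ∎
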